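# Regularity of the $p$-Laplace Flux Uniformly as $p\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flux-based solvers for the $p$-Laplace problem are observed to work for very large $p$, but the available estimates for the flux depend on $p$. We consider the homogeneous Dirichlet problem on a smooth bounded domain, in any dimension, with a bounded BV source of arbitrary sign. We prove that the flux is bounded in a fractional Sobolev space uniformly in $2\le p\le\infty$, and that it converges in $L^1$ at an algebraic rate as $p\to\infty$. Both exponents depend only on the dimension. For $p=\infty$, this gives fractional differentiability of the transport density in Monge's problem, with no positivity, convexity or separation assumption on the data. As an application, we obtain a $p$-independent error bound for the locally averaged output of the dual variational neural network. The proof applies compensated integrability on the space of transport rays.

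## 1. Introduction

Fix a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, of class $C^\infty$, and a source $f\in BV(\Omega)\cap L^\infty(\Omega)$. For $2\le p<\infty$ and $q=\frac p{p-1}$, let $u_p$ solve

$$-\nabla\cdot(|\nabla u_p|^{p-2}\nabla u_p)=f\ \text{ in }\Omega,\qquad u_p=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The flux $\sigma_p=-|\nabla u_p|^{p-2}\nabla u_p$ is the solution of the dual problem

$$\min\Big\{\mathcal J_q(\sigma):=\tfrac1q\int_\Omega|\sigma|^q\ :\ \nabla\cdot\sigma=f\text{ in }\Omega\Big\}. \tag{1.2}$$

For $q=1$ this is Beckmann's minimal flow problem. We denote its solution by $\sigma_\infty$. The function $\rho=|\sigma_\infty|$ is the *transport density*.

Hu, Li, Wang, Xu and Zhou [16] solve (1.2) by a dual variational neural network (DVNN) and report accurate fluxes up to $p=500$. Their error analysis assumes Sobolev regularity of the flux and has $p$-dependent constants. This leaves a basic question behind the observed robustness: can $\sigma_p$ develop finer and finer oscillations as $p$ grows?

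For fixed $p$, the differentiability of the flux is well understood through the work of Cianchi and Maz'ya [7], Avelin, Kuusi and Mingione [1], and De Filippis, Kuusi and Mingione [8]. Their constants depend on $p$. Gradients of $p$-harmonic functions satisfy Hölder estimates uniformly in $p$ [22], but that work notes that the uniformity does not extend to the flux estimate of [8]. The convergence rates in [3, 4] concern the potential and its gradient.

The obstacle is the limit problem. Evans and Gangbo [13] obtained $\rho$ as a weak limit from (1.1), and its integrability is well understood [12, 14, 19]. Continuity is known for sources of one sign [6] and for certain planar configurations [15]. Higher regularity is recorded as an open question in [12]. Dweik [11] showed that BV data need not give $\rho\in BV$, and that smooth data need not give $\rho\in W^{1,3}$. We know of no earlier differentiability estimate, of any positive order, for general signed data in dimension $d\ge3$, even when $f$ is smooth.

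In this work we prove (Theorem 3.6) that there is $s=s(d)>0$ such that

$$\sup_{2\le p\le\infty}\|\sigma_p(\cdot+z)-\sigma_p\|_{L^1(\mathbb R^d)}\le c|z|^s,\qquad \|\sigma_p-\sigma_\infty\|_{L^1(\Omega)}\le cp^{-s}. \tag{1.3}$$

By [11], the first estimate cannot hold with $s=1$. We then show that the two DVNN losses control the error of the locally averaged output, uniformly in $p\ge2$ (Theorem 3.7).

The proof starts from the symmetries of (1.1). Translations, rotations and dilations produce solutions of the linearized equation, and for $p=\infty$ these are coordinates on the space of transport rays. In these coordinates the linearized energy becomes a positive tensor whose divergence is a finite measure. Serre's determinant inequality [21] then limits the oscillation of the tangent plane to the family of rays. The resulting exponent does not depend on any ellipticity ratio, which is essential because the problem degenerates wherever $\rho$ is small. A covering argument along the rays transfers this information to $\rho$.

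The tangent plane estimate is analogous to tilt-excess decay for varifolds [18], and projections of such tensors have been used for Michael–Simon inequalities [10]. The description of the rays is classical [5, 13, 14]. The auxiliary Lemma 2.2 combines regularity via duality [20] with a commutator estimate in the spirit of [9].

Section 2 reduces (1.3) to an estimate for $\rho$, and Section 3 proves that estimate and the main theorems. Section 4 discusses the hypotheses, and Section 5 concludes. Two technical lemmas are proved in the appendix. Functions on $\Omega$ are extended by zero. We write $\hat\xi=\xi/|\xi|$ and $\zeta=\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)$, and $\eta_h$ is a standard radial mollifier supported in $B_h$. The constant $c$ depends only on $\Omega$ and on a bound for $\|f\|_{BV}+\|f\|_{L^\infty}$, and never on $p$.

## 2. Dual formulation

### 2.1. The limit problem

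A *potential* is a maximizer of $-\int fv$ among the $1$-Lipschitz functions $v$ vanishing outside $\Omega$. We use Kantorovich duality with a Dirichlet region; see [2] and [12, Section 2.2]. It provides a measure $\gamma\ge0$ on $\overline\Omega^{\,2}\setminus(\partial\Omega)^2$ whose marginals, restricted to $\Omega$, are $f^+$ and $f^-$, and such that every potential satisfies $v(y)-v(x)=|y-x|$ for $\gamma$-a.e. $(x,y)$.

The measure $E\mapsto\int\mathcal H^1(E\cap[x,y])\,d\gamma$ has a density $\rho$ with $\|\rho\|_{L^\infty}\le c$. For the part of $\gamma$ in $\Omega^2$ this is the classical bound [14], [19, Chapter 4]. For the parts meeting $\partial\Omega$ it is [12, Theorem 3.5]. The field $\sigma_\infty=\rho\nabla v$ does not depend on the choice of $v$, and $\nabla\cdot\sigma_\infty=f$ in $\Omega$. Consequently,

$$\int\rho=-\int fv\le\int|\sigma_p|,\qquad \int|\nabla u_p|^p=\int|\sigma_p|^q\le\int\rho^q\le\int\rho+\frac cp. \tag{2.1}$$

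If $\int f=0$, $\operatorname{supp}f\subset B_R$ and $\Omega=B_{2R}$, we may take for $\gamma$ an ordinary optimal plan. Thus the classical transport density is included.

Fix a potential $v$. A *ray* is a maximal open segment along which $v$ increases with unit slope. On a ray, $v$ is differentiable and $e=\nabla v$ is the direction of the ray. Hence the rays are disjoint and lie in $\Omega$. Their end points form a null set [5], and no ray has both ends on $\partial\Omega$. For $x$ on a ray, put $x_t=x+te(x)$, and let $\mathcal I(x)$ be the interval of those $t$ for which $x_t$ belongs to that ray.

The Lipschitz bound for $v$ gives, for all $w\in\mathbb R^d$,

$$\pm\big(v(x+w)-v(x)-e(x)\cdot w\big)\ge-\frac{|w|^2}{2\epsilon}\qquad\text{if }\pm(0,\epsilon)\subset\mathcal I(x). \tag{2.2}$$

For $0<\epsilon\le1$, let $\mathcal C_\epsilon$ be the compact set $\{x:(-\epsilon,\epsilon)\subset\mathcal I(x)\}$. Comparing (2.2) at two points yields

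$$|e(x)-e(y)|\le c|x-y|/\epsilon\qquad\text{if }x\in\mathcal C_\epsilon\text{ and }(0,\epsilon)\subset\mathcal I(y). \tag{2.3}$$

Moreover,

$$\int_{\Omega\setminus\mathcal C_\epsilon}\rho\le c\epsilon,\qquad \zeta\ge\epsilon/c\ \text{ on }\mathcal C_\epsilon. \tag{2.4}$$

The first bound follows from the definition of $\rho$. The second follows by applying (2.2) on an exterior ball, where $v=0$.

By Whitney's theorem, there is $v^\epsilon\in C^{1,1}(\mathbb R^d)$ with $\nabla v^\epsilon=e$ on $\mathcal C_\epsilon$ and $|\nabla^2v^\epsilon|\le c/\epsilon$. Setting $S=\nabla^2v^\epsilon$ on $\mathcal C_\epsilon$ defines a symmetric matrix $S$, with $Se=0$, almost everywhere on the rays. Put

$$J(x,t)=\det(I+tS(x)),\qquad m(x,t)=\rho(x_t)J(x,t),\qquad F(x,t)=f(x_t)J(x,t).$$

For fixed $t$, the map $x\mapsto x_t$ is injective on $\{x:t\in\mathcal I(x)\}$, and it obeys the area formula with Jacobian $J(x,t)$. The next lemma is essentially known [14]. A proof is given in Appendix A.

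**Lemma 2.1.** *After discarding rays whose union is a null set, one can choose representatives of $\rho$ and $S$ such that the following hold for every remaining $x$ and every $t\in\mathcal I(x)$.*

1. *The matrix $I+tS(x)$ is positive definite, and $S(x_t)=S(x)(I+tS(x))^{-1}$.*
2. *We have $m(x,t)=\rho(x)+\int_0^tF(x,t')\,dt'$. Moreover, $m(x,t)\to0$ when $x_t$ tends to an end point lying in $\Omega$.*
3. *If the ray has an end on $\partial\Omega$, then $e=\pm\nabla\zeta$ and $S=\pm\nabla^2\zeta$ on its part in a fixed collar of $\partial\Omega$. The sign is that of $v$.*

Let $G_\epsilon$ be the set of remaining points $x\in\mathcal C_\epsilon$ at which $\rho(x)\ge\epsilon$ and $\nabla v^\epsilon$ is differentiable with derivative $S(x)$. Then $|S|\le c/\epsilon$ on $G_\epsilon$, and $\int_{\Omega\setminus G_\epsilon}\rho\le c\epsilon$.

### 2.2. Problem transformation

We now bound $\sigma_p-\sigma_\infty$ in terms of the modulus

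$$\omega(h)=\frac1{|B_h|}\int_{B_h}\|\rho(\cdot+z)-\rho\|_{L^1(\mathbb R^d)}\,dz.$$

The first step is a weak stability estimate, proved in Appendix B.

**Lemma 2.2.** *Let $0<\delta\le1$, and let $\sigma\in L^1(\Omega;\mathbb R^d)$ satisfy $\|\nabla\cdot\sigma-f\|_{L^1(\Omega)}\le c\delta$ and $\int|\sigma|\le\int\rho+c\delta$. Then for every $\varphi\in C^1(\mathbb R^d\times\overline B_1)$,*

$$\Big|\int\varphi(x,\hat\sigma)|\sigma|-\int\varphi(x,e)\rho\Big|\le c\,\delta^{1/4}\|\varphi\|_{C^1}.$$

**Proposition 2.3.** *For $2\le p<\infty$ and $h,\lambda\in(0,1)$,*

$$\|\sigma_p-\sigma_\infty\|_{L^1}^2\le c\big(\lambda+\lambda^{-1}\omega(h)+\lambda^{-1}h^{-1}p^{-1/4}\big).$$

*In particular, $\sigma_p\to\sigma_\infty$ in $L^1$.*

*Proof.* Let $\rho_p=|\sigma_p|$. Young's inequality and (2.1) give

$$\int(\rho_p-\sigma_p\cdot\nabla v)=\int\rho_p-\int\rho\le c/p.$$

Hence Lemma 2.2 applies with $\delta=1/p$. Also $|\sigma_p-\rho_p\nabla v|^2\le2\rho_p(\rho_p-\sigma_p\cdot\nabla v)$, so $\|\sigma_p-\rho_p\nabla v\|_{L^1}\le cp^{-1/2}$. It remains to estimate $\rho_p-\rho$.

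Let $\Theta(t)=(t^q-t)/(q-1)$. By (2.1), $\int\Theta(\rho_p)\le\int\Theta(\rho)$. Since $\Theta''(t)=qt^{q-2}$, the Taylor remainder $\Theta(a|b)=\Theta(a)-\Theta(b)-\Theta'(b)(a-b)$ satisfies

$$\frac{(a-b)^2}{2(1+a+b)}\le\Theta(a|b)\le\frac{2(a-b)^2}{\lambda}\qquad(a\ge0,\ b\ge\lambda).$$

Put $\bar\rho=\eta_h*\rho+\lambda$, so that $\|\Theta'(\bar\rho)\|_{C^1}\le c/(\lambda h)$. By Lemma 2.2,

$$\int_\Omega\Theta(\rho_p|\bar\rho)\le\int_\Omega\Theta(\rho|\bar\rho)-\int_\Omega\Theta'(\bar\rho)(\rho_p-\rho)\le c\Big(\lambda+\frac{\omega(h)}\lambda+\frac{p^{-1/4}}{\lambda h}\Big).$$

The Cauchy–Schwarz inequality bounds $\|\rho_p-\bar\rho\|_{L^1(\Omega)}^2$ by a multiple of the left-hand side. Finally, $\|\rho-\bar\rho\|_{L^1(\Omega)}\le c(\lambda+\omega(h))$. For the last assertion, let $p\to\infty$, then $h\to0$, then $\lambda\to0$. ∎

## 3. Regularity and convergence analysis

### 3.1. Estimates for finite $p$

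In this subsection $f\in C^\infty(\overline\Omega)$ and $2\le p<\infty$. Write $v_p=-u_p$ and $\xi=\nabla v_p$. Then $v_p\in C^1(\overline\Omega)$ by [17], and Schauder theory shows that $v_p$ is smooth on $\{x\in\overline\Omega:\xi\neq0\}$. Define

$$A=|\xi|^{p-2}\big(I+(p-2)\hat\xi\otimes\hat\xi\big),\qquad \mathcal Lw=\nabla\cdot(A\nabla w),\qquad|\nabla w|_A^2=A\nabla w\cdot\nabla w.$$

For vector-valued $w$, the last expression is summed over the components. Where $\xi\ne0$, set

$$b=\xi/|\xi|^2,\qquad X=x-v_pb,\qquad Y_p=(X,b)\in\mathbb R^{2d}.$$

Fix a cutoff $0\le\chi\in C_c^\infty(\{\frac12<|\xi|<2\})$ equal to $1$ near the unit sphere. We consider the positive semidefinite matrix-valued measure

$$T_p(E)=\int_{Y_p^{-1}(E)}\chi(\xi)\,\nabla Y_p\,A\,\nabla Y_p^{T}\,dx,\qquad E\subset\mathbb R^{2d}.$$

Below, $\operatorname{Div}$ is the row-wise divergence and $\|\cdot\|_{\mathcal M}$ is the total mass.

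**Lemma 3.1.** *The following estimates hold.*

1. $\|\sigma_p\|_{W^{1,1}(\Omega)}\le c\sqrt p$.
2. $\int_{\{|\sigma_p|\le\lambda\}}f^2\le c\sqrt\lambda$ *for* $2^{1-p}\le\lambda\le1$.
3. *For $p\ge2d$, the measure $T_p$ is supported in $B_c$, and $\|T_p\|_{\mathcal M}+\|\operatorname{Div}T_p\|_{\mathcal M}\le c$.*

*Proof.* Let $\nu$ be the outer normal. We use Kato's boundary inequality: if $w\in C^1(\overline\Omega)$ vanishes on $\partial\Omega$, and $B$ is a continuous field of symmetric positive semidefinite matrices, then

$$\int_{\partial\Omega}|\nu\cdot B\nabla w|\le\|\nabla\cdot(B\nabla w)\|_{L^1(\Omega)}. \tag{3.1}$$

Indeed, testing with a truncation of $w$ bounds $\kappa^{-1}\int_{\{|w|<\kappa\}}B\nabla w\cdot\nabla w$ by the right-hand side. Fatou's lemma in normal coordinates gives (3.1) as $\kappa\to0$. In particular, $\int_{\partial\Omega}|\sigma_p|\le c$.

*Step 1. Energy estimate.* Where $\xi\ne0$, we have $A\nabla\xi_k=\partial_k\sigma_p$ and $\mathcal L\xi_k=\partial_kf$. On $\partial\Omega$, define the vector $N$ by $N_k=\nu\cdot A\nabla\xi_k$. Since $\sigma_p$ is normal there,

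$$\nu\cdot N=f-(\sigma_p\cdot\nu)\operatorname{div}_{\partial\Omega}\nu,\qquad\text{so}\qquad\int_{\partial\Omega\cap\{\xi\ne0\}}|\nu\cdot N|\le c. \tag{3.2}$$

Test the equations for $\xi$ with $\vartheta(|\xi|)\xi/(1+|\xi|)$, where $\vartheta$ is smooth and nondecreasing, $0\le\vartheta\le1$, and $\vartheta=0$ near $0$. This field is bounded by $1$ and is normal on $\partial\Omega$. Its derivative in $\xi$ is symmetric and is at least

$$\vartheta\Big(\frac{I-\hat\xi\otimes\hat\xi}{1+|\xi|}+\frac{\hat\xi\otimes\hat\xi}{(1+|\xi|)^2}\Big).$$

Using (3.2) and letting $\vartheta\uparrow1$, we obtain

$$\int_{\{\xi\ne0\}}\frac{|\nabla\xi|_A^2}{(1+|\xi|)^2}+\int_{\{|\xi|\ge1/2\}}|\sigma_p||\nabla\hat\xi|^2\le c. \tag{3.3}$$

*Step 2. Proof of (1) and (2).* The flux is continuous, and where it is nonzero, $|\nabla\sigma_p|^2\le p|\xi|^{p-2}|\nabla\xi|_A^2$. Thus (1) follows from (3.3), (2.1) and the Cauchy–Schwarz inequality.

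For (2), take a smooth $\vartheta$ with $0\le\vartheta'\le1$ that equals $t$ on $[0,\lambda]$ and is constant on $[2\lambda,\infty)$. With $\vartheta$ evaluated at $|\sigma_p|$,

$$\nabla\cdot(\vartheta\hat\xi)=\vartheta'f+(\vartheta-|\sigma_p|\vartheta')\nabla\cdot\hat\xi .$$

Multiply by $f$ and integrate by parts. Since $|\sigma_p|\ge\lambda$ implies $|\xi|\ge\frac12$, (3.3) gives

$$\int_{\{|\sigma_p|\le\lambda\}}f^2\le c\lambda+c\lambda\int_{\{|\sigma_p|\ge\lambda\}}|\nabla\hat\xi|\le c\sqrt\lambda.$$

*Step 3. Interior terms in (3).* By Morrey's inequality, $|v_p|\le c$, which gives the assertion on the support. Let $W$ be the vector with components $\xi_k$, $x_i\xi_j-x_j\xi_i$ and $x\cdot\xi-v_p$. Direct differentiation gives

$$\mathcal L(x_i\xi_j-x_j\xi_i)=x_i\partial_jf-x_j\partial_if,\qquad\mathcal L(x\cdot\xi-v_p)=x\cdot\nabla f+f.$$

The gradient of $x_i\xi_j-x_j\xi_i$ differs from $x_i\nabla\xi_j-x_j\nabla\xi_i$ by a vector orthogonal to $\xi$, of length at most $|\xi|$. Also $\nabla(x\cdot\xi-v_p)=\sum_kx_k\nabla\xi_k$. Hence $|\nabla W|_A^2\le c|\nabla\xi|_A^2+c|\xi|^p$.

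On $\mathcal A=\{\frac12\le|\xi|\le2\}$, the vector $W$ stays in a fixed compact set. By the chain rule and (3.3), every fixed smooth function $w$ of $W$ therefore satisfies

$$\int_{\mathcal A}\big(|\nabla w|_A^2+|\mathcal Lw|\big)\le c. \tag{3.4}$$

This applies to $\chi(\xi)$ and to $Y_p$, because

$$|\xi|^2X_i=\sum_j(x_i\xi_j-x_j\xi_i)\xi_j+(x\cdot\xi-v_p)\xi_i.$$

It follows that $\|T_p\|_{\mathcal M}\le c$, and that $\|\nabla\cdot(\chi A\nabla Y_p^\alpha)\|_{L^1}\le c$ for each component $Y_p^\alpha$.

*Step 4. Boundary terms in (3).* On $\partial\Omega\cap\mathcal A$, we have $X=x$ and $\partial_\nu X=0$, and $A\nu$ is parallel to $\nu$. Hence $|\nu\cdot A\nabla Y_p^\alpha|\le c|N|$.

Let $\Lambda$ be a smooth extension of $I-\nu\otimes\nu$ to $\mathbb R^d$, and put $w=\chi(\xi)\Lambda(X)\xi$. Then $w=0$ on $\partial\Omega$, and its conormal derivative there is $\chi\Lambda N$. By (3.1), (3.4) and (3.2), $\int_{\partial\Omega}\chi|N|\le c$.

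For $\varphi\in C^1(\mathbb R^{2d};\mathbb R^{2d})$, integration by parts now gives

$$\Big|\int\nabla\varphi:dT_p\Big|=\Big|\sum_\alpha\int_\Omega\chi A\nabla Y_p^\alpha\cdot\nabla\big(\varphi_\alpha(Y_p)\big)\Big|\le c\|\varphi\|_{L^\infty}.\qquad∎$$

### 3.2. A positive tensor on the space of rays

We return to general $f$. The map $Y=(x-ve,\,e)$ is constant along rays and is $c/\epsilon$-Lipschitz on $\mathcal C_\epsilon$. Its approximate derivative is the $2d\times d$ matrix

$$\nabla Y=\begin{pmatrix}I-e\otimes e-vS\\ S\end{pmatrix},\qquad\text{and}\qquad\begin{pmatrix}I&vI\end{pmatrix}\nabla Y=I-e\otimes e. \tag{3.5}$$

Since $\nabla Ye=0$, the range $\Pi(x)$ of $\nabla Y(x)$ has dimension $d-1$. Let $P(x)$ be the orthogonal projection onto $\Pi(x)$. By (3.5), $\nabla Y\nabla Y^T\ge P/c$.

**Proposition 3.2.** *There exist a potential $v$ and a compactly supported, symmetric positive semidefinite matrix-valued measure $T$ on $\mathbb R^{2d}$ such that*

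$$\|\operatorname{Div}T\|_{\mathcal M}\le c,\qquad T(E)\ge\frac1c\int_{Y^{-1}(E)}\rho P\,dx\quad\text{for all Borel sets }E.$$

*Moreover, $\int_{\Omega\setminus G_\epsilon}|f|\le c\epsilon^{1/8}$.*

*Proof.* *Step 1. Approximation.* For fixed $p$, the flux depends continuously on the source. By Proposition 2.3, we can therefore choose $p_j\to\infty$ and mollifications $f_j$ of $f$ such that $f_j\to f$ and the fluxes $\sigma_j\to\sigma_\infty$, both in $L^1$ and almost everywhere. We attach the index $j$ to the objects of Section 3.1.

By (2.1), a subsequence of $v_j$ converges uniformly to a $1$-Lipschitz function $v$. It is a potential, since $-\int fv=\lim\int|\sigma_j|^{q_j}\ge\int\rho$. Almost everywhere on $\{\rho>0\}$,

$$\xi_j\to e,\qquad|\xi_j|^{p_j-2}\to\rho,\qquad Y_j\to Y.$$

Lemma 3.1(2) and Fatou's lemma give $\int_{\{\rho<\sqrt\epsilon\}}|f|\le c\epsilon^{1/8}$. The set $\{\rho\ge\sqrt\epsilon\}\setminus G_\epsilon$ has measure at most $c\sqrt\epsilon$. This proves the last assertion.

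*Step 2. The limit tensor.* By Lemma 3.1(3), we may assume that $T_j\rightharpoonup T$, where $\|\operatorname{Div}T\|_{\mathcal M}\le c$, and that

$$Z_j:=\big(\chi(\xi_j)|\xi_j|^{p_j-2}\big)^{1/2}\nabla Y_j\rightharpoonup Z\quad\text{in }L^2(\{\rho>0\}).$$

For a continuous vector field $\varphi$, we have $\int\varphi\cdot dT_j\,\varphi\ge\int|Z_j^T\varphi(Y_j)|^2$. Weak lower semicontinuity gives

$$T(E)\ge\int_{Y^{-1}(E)\cap\{\rho>0\}}ZZ^T. \tag{3.6}$$

Differentiating $x=X_j+v_jb_j$ and passing to the limit, we also find

$$\begin{pmatrix}I&vI\end{pmatrix}Z=\sqrt\rho\,(I-e\otimes e). \tag{3.7}$$

*Step 3. Identification of $Z$.* Let $\phi\in C^1(\mathbb R^{2d})$. Choose smooth functions $\vartheta_k$ with $|\vartheta_k|\le1/k$ and $\vartheta_k'\to\mathbf 1_{\{0\}}$ boundedly. Testing $\operatorname{Div}T$ with $\vartheta_k(\phi)\varphi$, for smooth $\varphi$, shows that $T\nabla\phi=0$ on $\{\phi=0\}$. By (3.6), $Z^T\nabla\phi(Y)=0$ almost everywhere on $\{\phi(Y)=0\}\cap\{\rho>0\}$. By the chain rule, the same holds with $\nabla Y$ in place of $Z$.

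Every ray crosses a rational coordinate hyperplane, so the image of $Y$ is countably $(d-1)$-rectifiable. It is therefore covered by countably many $(d-1)$-dimensional $C^1$ graphs and an $\mathcal H^{d-1}$-null set. The preimage of the null set is Lebesgue null, since $Y(x)=(X,b)$ implies $x\in X+\mathbb Rb$.

Apply the first paragraph of this step to the defining functions of the graphs. For almost every $x\in\{\rho>0\}$, the ranges of $Z(x)$ and $\nabla Y(x)$ then lie in a common $(d-1)$-plane, which must be $\Pi(x)$. By (3.5), the matrix $(I\ \ vI)$ is injective on $\Pi(x)$. Hence (3.7) gives $Z=\sqrt\rho\,\nabla Y$, and (3.6) completes the proof. ∎

We fix this potential from now on. Serre's inequality [21, Theorem 2.3] implies that every smooth, compactly supported, symmetric positive semidefinite $d\times d$ tensor $B$ on $\mathbb R^d$ satisfies

$$\int(\det B)^{\frac1{d-1}}\le c\,\|\operatorname{Div}B\|_{L^1}^{\frac d{d-1}}. \tag{3.8}$$

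We denote the eigenvalues of a symmetric matrix by $\lambda_1\ge\lambda_2\ge\cdots$.

**Lemma 3.3.** *If $Q$ runs through a grid of half-open cubes of side $r$ in $\mathbb R^{2d}$, then*

$$\sum_Q\big(\lambda_1\cdots\lambda_d\big)(T(Q))^{\frac1{d-1}}\le c\,r^{\frac d{d-1}}.$$

*Proof.* Let $\pi:\mathbb R^{2d}\to\mathbb R^d$ be a coordinate projection, and put $T^\pi(E)=\pi T(\pi^{-1}E)\pi^T$. Testing with $\pi^T\varphi\circ\pi$ shows that $\|\operatorname{Div}T^\pi\|_{\mathcal M}\le c$. A mollification of $T^\pi$ at scale $cr$ is at least $T^\pi(Q')/(cr^d)$ on each projected cube $Q'$. Hence (3.8) gives

$$\sum_{Q'}\big(\det T^\pi(Q')\big)^{\frac1{d-1}}\le c\,r^{\frac d{d-1}}.$$

By Minkowski's determinant inequality, $\det^{1/(d-1)}$ is superadditive on positive semidefinite $d\times d$ matrices. Thus the same bound holds for $\sum_Q(\det\pi T(Q)\pi^T)^{1/(d-1)}$. Now sum over $\pi$. The sum of the principal $d\times d$ minors of $T(Q)$ is at least $\lambda_1\cdots\lambda_d$. ∎

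**Proposition 3.4.** *For $0<\epsilon\le1$ and $|z|\le1$,*

$$\int_{G_\epsilon\cap(G_\epsilon-z)}|S(x+z)-S(x)|\,dx\le c\,\epsilon^{-5}|z|^{1/d}.$$

*Proof.* Take a grid of side $r\le1$. Let $G_Q=G_\epsilon\cap Y^{-1}(Q)$, and consider only cubes with $|G_Q|>0$. Let $P_Q$ and $V_Q$ be the averages over $G_Q$ of $P$ and of $|P-P_Q|^2$, in the Frobenius norm.

The eigenvalues of $P_Q$ lie in $[0,1]$ and sum to $d-1$. Therefore $\lambda_{d-1}\ge1/(d+2)$, and

$$V_Q=\sum_i\lambda_i(1-\lambda_i)\le2\sum_{i\ge d}\lambda_i\le c\,\lambda_1\cdots\lambda_d.$$

Since $T(Q)\ge\epsilon|G_Q|P_Q/c$, Lemma 3.3 yields

$$\sum_Q\big(|G_Q|V_Q^{1/d}\big)^{\frac d{d-1}}\le c\,(r/\epsilon)^{\frac d{d-1}}.$$

Every ray meeting $G_\epsilon$ crosses, at a point of $\mathcal C_{\epsilon/2}$, one of $c/\epsilon$ fixed coordinate hyperplanes. The Lipschitz bound for $Y$ shows that the sum has at most $c\epsilon^{-d}r^{1-d}$ terms. By Hölder's inequality and $V_Q^{1/2}\le cV_Q^{1/d}$,

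$$\sum_Q\int_{G_Q}|P-P_Q|\le c\sum_Q|G_Q|V_Q^{1/d}\le c\,\epsilon^{-2}r^{1/d}.$$

Choose $r=c_1|z|/\epsilon$ with $c_1$ large. We may assume $r\le1$, since otherwise the proposition is trivial. If $x$ and $y=x+z$ lie in $G_\epsilon$, then $Y(x)$ and $Y(y)$ lie in the same cube for at least half of the translates of the grid. Averaging over the translates gives

$$\int_{G_\epsilon\cap(G_\epsilon-z)}|P(x+z)-P(x)|\,dx\le c\,\epsilon^{-3}|z|^{1/d}. \tag{3.9}$$

The linear map $K(a,a')=a'-S(x)(a+v(x)a')$ vanishes on $\Pi(x)$. Hence $|K\nabla Y(y)|\le c\epsilon^{-2}|P(y)-P(x)|$. On the other hand, (3.5), (2.3) and $S(x)e(x)=0$ give

$$K\nabla Y(y)=S(y)-S(x)+O(\epsilon^{-2}|z|).$$

The assertion follows from (3.9). ∎

### 3.3. Regularity of the transport density

Proposition 3.4 controls only the approximate derivative of $e$. It does not exclude fine gaps between the rays. We exclude these by comparing neighbouring rays at two places, one where mass enters and one where it leaves.

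**Proposition 3.5.** *There is $s_0=s_0(d)\in(0,1)$ such that $\omega(h)\le ch^{s_0}$ for $0<h<1$.*

*Proof.* For small $\epsilon>0$, set

$$\theta=\epsilon^{6d},\qquad\epsilon'=\theta^{17},\qquad r=(\epsilon')^{d(d+6)},\qquad h=\epsilon^3r,\qquad G=G_\epsilon,\qquad G'=G_{\epsilon'}.$$

It suffices to prove that $\omega(h)\le c\epsilon^{1/8}$.

*Step 1. Good points.* Define

$$D(x,y)=|S(x)-S(y)|+\int_{\mathcal I(x)\cap\mathcal I(y)}|F(x,t)-F(y,t)|\,dt.$$

Let $|z|\le r$, and let $x$ and $y=x+z$ lie in $G'$. Then $|x_t-y_t|\le c|z|/\epsilon'$ and $|J(x,t)-J(y,t)|\le c(\epsilon')^{1-d}|S(x)-S(y)|$. By the area formula, replacing $f$ by the $c/\kappa$-Lipschitz function $\eta_\kappa*f$ changes $\int D(x,x+z)\,dx$ by at most $c\kappa$. Taking $\kappa=\sqrt r$ and using Proposition 3.4, we get

$$\int_{G'\cap(G'-z)}D(x,x+z)\,dx\le c(\epsilon')^{-d-4}r^{1/d}=c(\epsilon')^2.$$

For $x\in G$, say that $y$ *follows* $x$ if $y\in G'$ and $D(x,y)\le\epsilon'/2$. The last estimate, Proposition 3.2 and $\|f(\cdot+z)-f\|_{L^1}\le cr$ give

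$$\int_{\{x\in G:\ x+z\text{ does not follow }x\}}|f|\le c(\epsilon')^{1/8}.$$

Call $(x,y)$ a *good pair* if $y$ follows $x$, and $x+t(y-x)$ follows $x$ for all $t\in[0,1]$ outside a set of measure $\theta$. Call $x\in G$ a *good point* if $(x,y)$ is a good pair for all $y\in B_r(x)$ outside a set of measure $\theta|B_r|$. Let $\mathcal B$ be the set of all other points of $\Omega$. Two applications of Chebyshev's inequality give

$$\int_{\mathcal B}|f|\le c\epsilon^{1/8}+c\theta^{-2}(\epsilon')^{1/8}\le c\epsilon^{1/8}.$$

Put $\beta(x)=\int_{\mathcal I(x)}\mathbf 1_{\mathcal B}(x_t)|F(x,t)|\,dt$. By the area formula, $\int_G\beta\le c\epsilon^{1/8}$. We shall prove that

$$\frac1{|B_h|}\int_{B_h(x)}(\rho(x)-\rho(y))_+\,dy\le\beta(x)+c\epsilon\qquad\text{for all }x\in G. \tag{3.10}$$

The integral of the left-hand side over $\mathbb R^d$ is $\omega(h)/2$. Since $\int_{\Omega\setminus G}\rho\le c\epsilon$, (3.10) implies the proposition.

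*Step 2. Choice of two comparison points.* Fix $x\in G$. We may assume $\rho(x)>\beta(x)+2\epsilon$. By Lemma 2.1(2), the image of $\{t:x_t\in\mathcal B\}$ under $m(x,\cdot)$ has measure at most $\beta(x)$. Choose a level $l\in(0,\beta(x)+\epsilon]$ outside this image. Let $(t_1,t_2)$ be the component of $\{t\in\mathcal I(x):m(x,t)>l\}$ that contains $0$.

For each $i$, either $x_{t_i}$ is a good point and $m(x,t_i)=l$, or $x_{t_i}$ is an end of the ray on $\partial\Omega$. The latter occurs for at most one $i$. The definitions in Step 1 are invariant under $(f,v,t)\mapsto(-f,-v,-t)$, so we may assume that $x^-=x_{t_1}$ is good. There are two cases.

- (a) The point $x_{t_2}$ is good. Put $x^+=x_{t_2}$.
- (b) The point $x_{t_2}$ lies on $\partial\Omega$. Put $x^+=x_{t_2-\epsilon}$.

Write $x=x^-_\tau$, $x^+=x^-_L$ and $S^-=S(x^-)$. In both cases, $[x^-,x^+]\subset\mathcal C_\epsilon$. Since $|F(x,t)|\le c$ for $|t|<\epsilon$ and $\rho(x)-l>\epsilon$, we have $L\ge\tau\ge\epsilon/c$. By Lemma 2.1(1), $(I+tS^-)^{-1}=I-tS(x_t^-)$. Hence, for $t\in\{\tau,L\}$ and $y$ following $x^-$,

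$$|(I+tS^-)^{\pm1}|\le c/\epsilon,\qquad J(y,t)=(1+O(\epsilon))\,J(x^-,t). \tag{3.11}$$

*Step 3. Neighbouring rays are long.* Let $y\in B_r(x^-)$ follow $x^-$. For $t\in\mathcal I(y)\cap\mathcal I(x^-)$, Lemma 2.1 gives

$$m(y,t)\ge\frac{\epsilon'}2+m(x^-,t)-\rho(x^-)=\frac{\epsilon'}2+\big(m(x,t-\tau)-l\big)J(x^-,\tau). \tag{3.12}$$

The last term is nonnegative for $0\le t\le L$. Thus the ray of $y$ cannot end in $\Omega$ at a time in $[0,L]$. For bounded $t$, (2.3) gives $|y_t-x_t^-|\le r':=cr/\epsilon'$. By (2.4), the ray cannot end on $\partial\Omega$ at such a time either. Hence $L\in\mathcal I(y)$.

In case (a), the same argument run backwards shows that $-L\in\mathcal I(y')$ whenever $y'\in B_r(x^+)$ follows $x^+$.

In case (b), the ray of $x^-$ leaves $\Omega$ normally at time $L+\epsilon$. So the ray of $y$ ends before time $L+\epsilon+2r'$. The last term in (3.12) is now nonnegative up to time $L+\epsilon$, and $|F(y,t)|\le c\epsilon^{-d}$. Therefore $m(y,t)\ge\epsilon'/4$ up to the forward end of the ray, and this end lies on $\partial\Omega$.

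*Step 4. Neighbouring rays form an almost affine family.* Let $U=x^-+(I+\tau S^-)^{-1}B_h$. For $y\in U$ following $x^-$, put $z=y-x^-$ and $z^+=y_L-x^+$. By (3.11), $|z|\le ch/\epsilon<r$. By Step 3, we may apply (2.3) with $\epsilon/c$ in place of $\epsilon$, which gives $|z^+|\le ch/\epsilon^2<r$.

Let $U'$ be the set of $y\in U$ such that $(x^-,y)$ is a good pair and, in case (a), so is $(x^+,y_L)$. The area formula and (3.11) give

$$|U\setminus U'|\le c\,\theta\epsilon^{-d}r^d. \tag{3.13}$$

For $y\in U'$, define

$$a=e(y)-e(x^-)-S^-z,\qquad a^+=e(y)-e(x^-)-S(x^+)z^+.$$

Then $y_t-x_t^-=(I+tS^-)z+ta$ and $a^+=(I+LS^-)^{-1}a$. Since $I+LS^-$ is symmetric and positive definite,

$$a^+\cdot z^+-a\cdot z=L(I+LS^-)^{-1}a\cdot a\ge\epsilon|a|^2/c. \tag{3.14}$$

Let $E$ be the set of $t\in[0,1]$ for which $x^-+tz$ follows $x^-$, so that $|E|\ge1-\theta$. By Step 3 and (2.2), the function

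$$t\mapsto e(x^-+tz)\cdot z+t|z|^2/L$$

is nondecreasing on $E\cup\{0,1\}$. By the definition of $G'$, its derivative along $E$ is $S(x^-+tz)z\cdot z+|z|^2/L$. The increment of a monotone function is at least the integral of its derivative. Since $|S(x^-+tz)-S^-|\le\epsilon'$ on $E$, we obtain

$$a\cdot z\ge-c\,\theta\epsilon^{-1}|z|^2.$$

In case (a), the same argument at $x^+$, with the other sign in (2.2), gives

$$a^+\cdot z^+\le c\,\theta\epsilon^{-1}|z^+|^2.$$

This also holds in case (b), where Lemma 2.1(3) and Taylor's formula for $\nabla\zeta$ give $|a^+|\le c|z^+|^2$. Inserting both bounds in (3.14), we get $|a|^2\le c\theta\epsilon^{-6}h^2$. In particular, $|a|\le c\epsilon h$.

*Step 5. Covering.* By Step 4, the set $U'_\tau=\{y_\tau:y\in U'\}$ lies in $B_{(1+c\epsilon)h}(x)$. We have $J(x^-,\tau)|U|=|B_h|$. Hence the area formula, (3.11) and (3.13) give

$$|U'_\tau|\ge(1-c\epsilon)\big(|B_h|-c\theta\epsilon^{-2d}r^d\big)\ge(1-c\epsilon)|B_h|.$$

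Therefore $|B_h(x)\setminus U'_\tau|\le c\epsilon|B_h|$. On $U'_\tau$, (3.12) with $t=\tau$ and (3.11) yield

$$\rho(y_\tau)\ge(1-c\epsilon)(\rho(x)-l)\ge\rho(x)-\beta(x)-c\epsilon.$$

Since $\rho$ is bounded, (3.10) follows. ∎

### 3.4. Main results

**Theorem 3.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^\infty$ domain, and let $f\in BV(\Omega)\cap L^\infty(\Omega)$. There is $s>0$, depending only on $d$, such that for all $2\le p\le\infty$ and $z\in\mathbb R^d$,*

$$\|\sigma_p(\cdot+z)-\sigma_p\|_{L^1(\mathbb R^d)}\le c|z|^s,\qquad\|\sigma_p-\sigma_\infty\|_{L^1(\Omega)}\le c\,p^{-s}.$$

*The constant depends only on $\Omega$ and on a bound for $\|f\|_{BV}+\|f\|_{L^\infty}$. In particular, the fluxes and the transport density are uniformly bounded in $W^{s',1}(\mathbb R^d)$ for each $0<s'<s$.*

*Proof.* Take $h=p^{-1/8}$ and $\lambda=h^{s_0/2}$ in Proposition 2.3, and use Proposition 3.5. This gives the second estimate with $s=s_0/32$.

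Lemma 3.1(1), the trace inequality and approximation of $f$ give

$$\|\sigma_p(\cdot+z)-\sigma_p\|_{L^1(\mathbb R^d)}\le c\sqrt p\,|z|.$$

We may assume $0<|z|\le\frac12$, and we set $p_0=1/|z|$. For $p\le p_0$, the right-hand side is at most $c|z|^{1/2}$. For $p>p_0$, the second estimate gives $\|\sigma_p-\sigma_{p_0}\|_{L^1}\le c|z|^s$, and we apply the previous case to $\sigma_{p_0}$. ∎

For $d=3$, the DVNN outputs a field $\sigma=\nabla\phi+\nabla\times\psi$. Its first loss bounds $\|\nabla\cdot\sigma-f\|_{L^q(\Omega)}$. For zero boundary data, its second loss equals $\mathcal J_q(\sigma)$ [16, Section 2.3]. The next theorem applies to this field, and to any other approximate flux.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.6, let $2\le p<\infty$ and $0<\delta\le1$. Suppose that*

$$\|\nabla\cdot\sigma-f\|_{L^q(\Omega)}\le\delta,\qquad\mathcal J_q(\sigma)\le\mathcal J_q(\sigma_p)+\delta.$$

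*Then, with $h=\delta^{1/16}$ and a constant independent of $p$,*

$$\|\eta_h*\sigma-\sigma_p\|_{L^1(\Omega)}\le c\,\delta^{s/16}.$$

*Proof.* Suppose first that $p\ge\delta^{-1/2}$. Young's inequality and (2.1) give $\int|\sigma|\le\int\rho+c\sqrt\delta$. Apply Lemma 2.2 with $\varphi(x,\xi)=\xi\cdot(\eta_h*w)(x)$, where $|w|\le1$. This yields

$$\|\eta_h*(\sigma-\sigma_\infty)\|_{L^1}\le c\delta^{1/8}/h=ch.$$

By Theorem 3.6, $\|\eta_h*\sigma_\infty-\sigma_p\|_{L^1}\le c(h^s+\delta^{s/2})$, and the assertion follows.

Suppose now that $p<\delta^{-1/2}$. The Hessian of $\xi\mapsto|\xi|^q/q$ is at least $I/(p(1+|\xi|))$. Also $\|u_p\|_{L^p}\le c$, by (2.1) and Poincaré's inequality. Therefore

$$\frac1{2p}\int\frac{|\sigma-\sigma_p|^2}{1+|\sigma|+|\sigma_p|}\le\mathcal J_q(\sigma)-\mathcal J_q(\sigma_p)-\int u_p(\nabla\cdot\sigma-f)\le c\delta.$$

Hence $\|\sigma-\sigma_p\|_{L^1}\le c\delta^{1/4}$. Finally, $\|\eta_h*\sigma_p-\sigma_p\|_{L^1}\le ch^s$ by Theorem 3.6. ∎

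## 4. Examples and discussions

The first example shows that the averaging in Theorem 3.7 cannot be omitted.

**Example 4.1.** Let $\Omega$ be the unit ball of $\mathbb R^3$ and let $f=3$, so that $\sigma_p=x$ for every $p$. Let $\alpha_1,\alpha_2$ be the spherical angles. Fix a small nonzero $\varphi\in C_c^\infty(\Omega)$ supported away from the polar axis, and put

$$\psi_k=k^{-1}\varphi\sin(k\alpha_1)\nabla\alpha_2,\qquad\sigma=x+\nabla\times\psi_k.$$

Then $\nabla\times\psi_k=\varphi\cos(k\alpha_1)\nabla\alpha_1\times\nabla\alpha_2+O(1/k)$, and the leading term is radial. Hence $|\sigma|=\sigma\cdot\nabla|x|+O(k^{-2})$. Since $\int(\nabla\times\psi_k)\cdot\nabla|x|=0$,

$$\nabla\cdot\sigma=f,\qquad\mathcal J_q(\sigma)-\mathcal J_q(\sigma_p)=O(k^{-2}+p^{-1}).$$

However, $\|\sigma-\sigma_p\|_{L^1}$ has a positive limit as $k\to\infty$. The two losses alone therefore give no $p$-uniform $L^1$ bound for the unaveraged output.

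The second example shows that the $C^{1,1}$ boundary assumed in [16] is not enough for Theorem 3.6. We give it in the plane.

**Example 4.2.** Let $\Omega\subset\mathbb R^2$ be a $C^2$ domain whose boundary curvature $k$ belongs to no space $W^{s,1}$, $s>0$, on any arc. The results of Section 2 remain valid for such a domain. Let $f\ge0$ be smooth, nonzero and supported in a thin collar $\{0<\zeta<\epsilon_0\}$. Then $v=-\zeta$ is a potential, and in the collar Lemma 2.1 gives

$$\rho(x)=\int_0^{\epsilon_0-\zeta(x)}f(x+t\nabla\zeta)(1+t\Delta\zeta(x))\,dt=F_0(x)+F_1(x)\Delta\zeta(x).$$

Here $F_0,F_1\in C^1$, and $F_1>0$ on an open set. Moreover $\Delta\zeta=-k/(1-k\zeta)$, with $k$ evaluated at the nearest boundary point. Thus $\rho$ belongs to no $W^{s,1}$. By Proposition 2.3, the fluxes are unbounded in each of these spaces.

Some restriction on the boundary values is also necessary. For $f=0$ and boundary values $2x_1$, the flux has modulus $2^{p-1}$.

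## 5. Conclusions

For bounded BV sources on smooth domains, the $p$-Laplace flux keeps a fixed fractional order of differentiability up to and including $p=\infty$, and it converges strongly at an algebraic rate. This gives a regularity theorem for the transport density in every dimension, and a $p$-independent error bound for dual solvers in terms of their losses. The exponent produced by the proof is small, of order $d^{-3}$, and the optimal exponent remains open. We have not treated the regime $p\to1^+$, nor the sampling and optimization errors that determine the size of the losses in practice.

## Appendix A. Proof of Lemma 2.1

The rays split into countably many families of the following kind. Each is indexed by a Borel set $\Sigma\subset\mathcal C_\epsilon\cap\{x_i=\mathrm{const}\}$ on which $|e_i|\ge d^{-1/2}$. For one such family, put $\Phi(y,t)=y_t$, where $y\in\Sigma$ and $t\in\mathcal I(y)$.

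For a compact interval $K$ and $\kappa>0$, (2.3) shows that $\Phi$ is bi-Lipschitz on

$$\{y\in\Sigma:y_t\in\mathcal C_\kappa\text{ for all }t\in K\subset\mathcal I(y)\}\times K.$$

Consider density points of countably many of these sets. For almost every $y$, the matrix $\nabla\Phi(y,t)$ is then affine in $t$ and invertible for all $t\in\mathcal I(y)$. Differentiating $e\circ\Phi=\partial_t\Phi$ gives $S\circ\Phi=\partial_t\nabla\Phi\,(\nabla\Phi)^{-1}$ almost everywhere. We take this as the representative of $S$. It is continuous along rays, and

$$\nabla\Phi(y,t'+t)=(I+tS(y_{t'}))\,\nabla\Phi(y,t').$$

This proves (1), since a path of invertible symmetric matrices starting at $I$ stays positive definite.

For (2), let $\Sigma'\subset\Sigma$ be Borel and let $\vartheta\in C^1(\mathbb R)$. Set $\varphi(y_t)=\mathbf 1_{\Sigma'}(y)\vartheta(t)$ on the family and $\varphi=0$ elsewhere. Assume that, along each ray, $\varphi$ vanishes near any end lying on $\partial\Omega$. The marginals of $\gamma$ give no mass to the end points in $\Omega$. Integrating along segments therefore gives

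$$\int\rho\,\partial_e\varphi=\int(\varphi(x')-\varphi(x))\,d\gamma(x,x')=-\int f\varphi.$$

Put $j=|\det\nabla\Phi|$. Apply the area formula, with arbitrary admissible $\Sigma'$ and a countable family of $\vartheta$. On almost every ray we obtain $\partial_t(\rho j)=fj$, with zero boundary value for $\rho j$ at the ends in $\Omega$. This is (2).

Finally, on a ray with an end on $\partial\Omega$ we have $v=\pm\zeta$, so $e=\pm\nabla\zeta$ in the collar. The derivatives agree almost everywhere on the union of these rays in the collar, and both are continuous along rays. This proves (3). ∎

## Appendix B. Proof of Lemma 2.2

Assume $\|\varphi\|_{C^1}\le1$, and set $h=\delta^{1/2}$ and $\kappa=\delta^{1/4}$. Define

$$R_z(x)=|\sigma(x)|-\sigma(x)\cdot\nabla v(x+z)\ \ge\ \tfrac12|\sigma(x)|\,|\hat\sigma(x)-\nabla v(x+z)|^2. \tag{B.1}$$

Integration by parts and (2.1) give $\int R_0\le c\delta$.

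*Step 1. Translations.* Let $\mathcal E=\sup_{|z|\le h}\int\zeta^2R_z$ and $\Delta_z=2v-v(\cdot+z)-v(\cdot-z)$. Then

$$\int\zeta^2(R_z+R_{-z}-2R_0)=-\int\zeta^2\Delta_z\,\nabla\cdot\sigma-2\int\zeta\Delta_z\,\sigma\cdot\nabla\zeta.$$

In the first term on the right, replace $\nabla\cdot\sigma$ by $f$ and move one difference onto $\zeta^2f\in BV(\mathbb R^d)$. This bounds it by $c(\delta+h^2)$. For the second, use

$$|\Delta_z(x)|\le h\int_0^1|\nabla v(x+tz)-\nabla v(x-tz)|\,dt$$

and (B.1) to obtain the bound $ch\sqrt{\mathcal E}$. Thus $\mathcal E\le c(\delta+h\sqrt{\mathcal E})$, and so $\mathcal E\le c\delta$.

*Step 2. A test function.* For $|\xi|\le1$, put

$$\Xi(x,k,\xi)=\int_0^k\varphi(x-t\xi,\xi)\,dt.$$

Then $\xi\cdot\nabla_x\Xi+\partial_k\Xi=\varphi(x,\xi)$, and $|\nabla_\xi\Xi|\le c|k|$ for bounded $k$. Let

$$\tilde v=\operatorname{sign}(v)(|v|-\kappa)_+,\qquad e_h=\eta_h*\nabla v,\qquad w=\Xi(x,\tilde v,e_h).$$

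The function $w$ is Lipschitz, vanishes on $\{|v|\le\kappa\}$, and does not depend on $\sigma$. On $\{|v|>\kappa\}$, the chain rule gives

$$\big|\sigma\cdot\nabla w-\varphi(x,\hat\sigma)|\sigma|\big|\le c\big(|\sigma||\hat\sigma-e_h|+R_0+\zeta|\nabla e_h\,\sigma|\big).$$

By (B.1) and the symmetry of $\nabla e_h$,

$$|\sigma||\hat\sigma-e_h|\le\int\eta_h(z)\sqrt{2|\sigma|R_z}\,dz,\qquad\nabla e_h\,\sigma=\int\nabla\eta_h(z)R_z\,dz.$$

Since $\zeta\ge\kappa$ on $\{|v|>\kappa\}$, the integral of the error over this set is at most

$$c\big(\sqrt{\mathcal E}/\kappa+\delta+\mathcal E/(h\kappa)\big)\le c\delta^{1/4}.$$

On the complementary set,

$$\int_{\{|v|\le\kappa\}}|\sigma|\le\int R_0+\int\sigma\cdot\nabla(v-\tilde v)\le c(\delta+\kappa).$$

Integrating $\sigma\cdot\nabla w$ by parts, we conclude that

$$\Big|\int\varphi(x,\hat\sigma)|\sigma|+\int fw\Big|\le c\delta^{1/4}.$$

The same estimate holds for $\sigma_\infty$, with the same $w$. Subtracting proves the lemma. ∎
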